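# Spectral DR-Learners for Generalizing CATEs from a Randomized Trial at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional average treatment effects (CATEs) are often learned from a trial whose participants differ from the population to be treated. Rodriguez, Lehmann and Diaz-Ordaz bounded the excess risk of the generalized DR-Learner (gDR-Learner) for this problem by an oracle term plus products of nuisance errors. We show that much of the bias behind these products lies near low-dimensional subspaces that can be learned from the trial. Correcting the bias within these subspaces gives a spectral gDR-Learner with a sharper finite-sample bound. Under Hölder conditions, with selection at least as smooth as effect heterogeneity, we obtain a rate with three regimes. It improves polynomially on the product bound whenever that bound misses the oracle rate. When the selection covariates and effect modifiers are disjoint, or the CATE is sufficiently smooth, we prove a matching lower bound, up to a logarithmic factor in one regime. In the same settings we give a necessary and sufficient condition for attaining the oracle exponent. The minimax excess risk can be polynomially smaller than the minimax squared error at any fixed interior point.

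## 1 Introduction

Randomization protects a trial against confounding, but it does not make the participants representative. If the variables that drive enrolment also modify the treatment effect, subgroup effects in the trial can misdescribe the eligible population. When the trial is nested in a cohort (Dahabreh et al., 2019), the cohort's covariates allow us to estimate the target-population CATE (pCATE) instead.

Robertson et al. (2023) proposed the gDR-Learner for this purpose, and Wen et al. (2026) developed pointwise inference for a local linear version. Rodriguez et al. (2026) bounded its excess risk using the framework of Foster and Syrgkanis (2023). Like the DR-Learner theory of Kennedy (2023), these analyses give the oracle rate when a product of nuisance errors is small enough. They leave open whether that condition is needed and what can be achieved when it fails.

Higher-order influence functions (Robins et al., 2008) improve on product bounds in related problems. Zeng et al. (2023) used them to generalize average effects. For an observational CATE conditional on all covariates, Kennedy et al. (2024) found the pointwise minimax rate under conditions on the design. Hou and Li (2026) clarified the role of those conditions, and Liu and Neykov (2026) showed that the integrated risk has the same rate.

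The generalization problem has additional structure, because the selection score need not depend on all the effect modifiers. We use this structure to project second-order corrections onto estimated eigenspaces. The resulting excess risk can be polynomially smaller than both the product bound and the analogue of the rate of Kennedy et al. (2024). We also prove that the latter rate remains a lower bound for pointwise risk, so integrating a worst-case pointwise bound cannot give our result.

Section 2 introduces the model. Section 3 defines the learner and states its finite-sample bound, and Section 4 gives the minimax rates. Section 5 discusses limitations. All proofs are in the Web Appendices.

## 2 Estimands and identification

### 2.1 Set-up and notation

We observe $n$ independent copies of $O=(X,S,SA,SY)$, where $S$ indicates trial participation, $A$ is a binary treatment and $Y$ is the outcome. Write $X=(U,T,W)\in[0,1]^{d_U+d_T+d_W}$. The effect modifiers of interest and the selection covariates are
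$$V=X_\tau=(U,T),\qquad Z=X_S=(T,W),$$
of dimensions $d_\tau=d_U+d_T\ge1$ and $d_S=d_T+d_W\ge1$. Individual blocks may be empty. Let
$$\omega(Z)=\mathbb P(S=1\mid X),\quad \pi_a(Z)=\mathbb P(A=a\mid X,S=1),\quad \mu_a(X)=\mathbb E[Y\mid X,S=1,A=a].$$
The target-population densities of $X$ and $Z$ are $f$ and $f_Z$. Both are unknown.

Unmarked integrals and the norms $\|\cdot\|_q$ refer to Lebesgue measure. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the matrix operator norm.

### 2.2 Identification

**Assumption 1 (Identification).** Consistency holds, there is no interference, and $\mathbb E[Y^a\mid X,S=1,A=a]=\mathbb E[Y^a\mid X,S=1]=\mathbb E[Y^a\mid X]$ for $a\in\{0,1\}$.

**Assumption 2 (Boundedness and positivity).** For known $c,p\in(0,1/2]$, we have $|Y|\le1$ and $\pi_a\ge c$, and both $f$ and $\omega/p$ take values in $[c,1/c]$.

The pCATE is then
$$\tau(V)=\mathbb E[Y^1-Y^0\mid V]=\mathbb E[\mu_1(X)-\mu_0(X)\mid V].$$
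Under the squared pseudo-outcome loss, the excess risk of $\hat\tau$ is $\mathcal E(\hat\tau)=\int(\hat\tau-\tau)^2\,dP$.

The trial size is of order $N=np$, which we take larger than a fixed constant. Constants in $\lesssim$ depend only on dimensions, polynomial degree, and boundedness and smoothness parameters. They do not depend on $p$, so the trial may be a vanishing fraction of the cohort.

## 3 Estimating the Population CATE

### 3.1 Generalized DR-Learner

Let $\hat\mu_a$, $\hat\pi_1=1-\hat\pi_0$, $\hat\omega$ and an estimate $\hat f$ of $f_Z$ be fitted on independent data, on which we condition. We require only that $|\hat\mu_a|\le1$ and that $\hat\pi_a$, $\hat\omega/p$ and $\hat f$ are functions of $Z$ bounded away from zero and infinity. The choice $\hat f=1$ is allowed. Define the residuals
$$\xi_0=\frac{S(A-\hat\pi_1)}{\hat\omega\hat\pi_1\hat\pi_0}(Y-\hat\mu_A),\qquad \xi_1=\frac{1-S/\hat\omega}{\hat f}.$$
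The gDR-Learner regresses $\hat\varphi=\xi_0+\hat\mu_1-\hat\mu_0$ on $V$. For fixed $p$, Theorem 1 of Rodriguez et al. (2026) bounds its excess risk by a multiple of
$$\mathrm{Rate}_\tau+\sum_a(\mathrm{Rate}_\pi^2+\mathrm{Rate}_\omega^2)\mathrm{Rate}_{\mu_a}^2+\mathrm{Rate}_\pi^2\mathrm{Rate}_\omega^2+\mathrm{Rate}_\pi^4+\mathrm{Rate}_\omega^4,\tag{1}$$
where $\mathrm{Rate}_\tau$ is the second-stage error and the other rates are nuisance errors.

*Remark.* We read (1) with $L_4$ errors. It is stated with $L_2$ errors, but its proof bounds $L_4$ and $L_8$ norms by $L_2$ norms, and that version can fail. To see this, let $V=Z$, let $\hat\pi$ and $\hat\mu_0$ be exact, and let $\hat\omega$ and $\hat\mu_1$ err by fixed constants only on a common set of probability $\epsilon$. The population regression of $\hat\varphi$ on $V$ then has excess risk of order $\epsilon$, whereas the $L_2$ bound has order $\epsilon^2$. The choice of norm does not affect the exponents compared in Section 4.

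Put $\delta=(\pi_1/\hat\pi_1)(\mu_1-\hat\mu_1)-(\pi_0/\hat\pi_0)(\mu_0-\hat\mu_0)$ and
$$g=\frac{f\omega\delta}{\hat\omega},\qquad e=\frac{f_Z}{\hat f}\Big(1-\frac{\omega}{\hat\omega}\Big),\qquad \tilde e=1-\frac{f_Z\,\omega}{\hat f\,\hat\omega}.$$
These bounded functions measure the errors in the outcome model, the selection model and the trial covariate density. In particular, $|g|\lesssim\sum_a|\hat\mu_a-\mu_a|$ and $|e|\lesssim|\hat\omega-\omega|/p$.

### 3.2 Sample splitting and the second stage

We use a fixed number of disjoint folds. Fold 0 has size $n'\asymp n$, and the other folds have independent Poisson$(n')$ sizes, with expected total at most $n/2$. Write $\mathbb P_j\psi$ for the sum of $\psi$ over fold $j$, divided by $n'$. If the folds require more than $n$ observations, the learner returns zero.

Let $\phi(v)=\phi_U(u)\otimes\phi_T(t)\in\mathbb R^J$ be an orthonormal basis of the piecewise polynomials, of fixed degree in each coordinate, on dyadic cubes of side $h$. The two factors have lengths $J_U\asymp h^{-d_U}$ and $J_T\asymp h^{-d_T}$, and satisfy $|\phi_U|^2\lesssim J_U$ and $|\phi_T|^2\lesssim J_T$. An empty block contributes the constant 1.

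Given an estimate $\hat\theta$ of $\theta=\mathbb E[\phi(V)\tau(V)]$, set
$$\hat\Sigma=\mathbb P_0[\phi\phi^\top],\qquad \hat\tau=\phi^\top\hat\Sigma^{-1}\hat\theta,\tag{2}$$
truncated to $[-2,2]$. We return zero unless $\hat\Sigma\succeq(c/2)I$. The series gDR-Learner corresponds to $\hat\theta=\mathbb P_0[\phi\hat\varphi]$, whose leading bias is $-\int\phi\,ge$ when $\hat\pi=\pi$ (Lemma 2).

### 3.3 Spectral gDR-Learner

At level $l\ge0$, partition the range of $Z$ into $K_l=K_02^{ld_S}$ dyadic cubes, where $N\le K_0<2^{d_S}N$. Let $\Pi_l$ be the orthogonal projection onto the piecewise polynomials on these cubes, with kernel $\Pi_l(z,z')$. It acts on functions of $x=(u,z)$ separately for each $u$. Put $\Pi_{-1}=0$ and $Q_l=I-\Pi_l$. Define
$$b_l(x,z')=\{\phi(u,t)+\phi(u,t')\}\Pi_l(z,z')-\int\phi(u,t'')\Pi_l(z,z'')\Pi_l(z'',z')\,dz''$$
and $\kappa_l=b_l-b_{l-1}$. The level-$l$ part of $\int\phi\,ge$ is estimated by the two-sample statistic
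$$\hat\theta_l=\mathbb P_1\mathbb P_2\big[\xi_0(O)\,\xi_1(O')\,\kappa_l(X,Z')\big].$$

This is a second-order correction in the sense of Robins et al. (2008), and its total variance can be of order $JK_l/N^2$. However, $e$ does not depend on $u$, so the mean of $\hat\theta_l$ lies close to a subspace determined by $g$ alone. To estimate that subspace, let $\hat m_{l,j}(z')=\mathbb P_j[\xi_0\kappa_l(X,z')]$ for $j=3,4$, and
$$\hat\Gamma_l=\frac12\int\big(\hat m_{l,3}\hat m_{l,4}^\top+\hat m_{l,4}\hat m_{l,3}^\top\big).$$
The use of two folds plays the role of diagonal deletion in subspace estimation (Florescu and Perkins, 2016; Cai et al., 2021). Let $\hat P_l$ project onto the $R_l\in\{0,\dots,J\}$ leading eigenvectors of $\hat\Gamma_l$. The *spectral gDR-Learner* is (2) with
$$\hat\theta=\mathbb P_0[\phi\hat\varphi]+\hat\theta_0+\sum_{l=1}^L\hat P_l\hat\theta_l.\tag{3}$$

For a function $F$ of $x$, write $\|F\|_*^2=\int(\int|F|\,dw)^2dv\le\|F\|_2^2$.

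**Theorem 1 (Excess risk bound for the spectral gDR-Learner).** *Suppose that Assumptions 1 and 2 hold, $J\le N/\log^2N$ and $JK_L\le N^2$. Then*
$$
\begin{aligned}
\mathbb E\,\mathcal E(\hat\tau)\lesssim{}&\inf_{y\in\mathbb R^J}\|\tau-y^\top\phi\|_2^2+\frac JN+\sum_a\|(\hat\pi_a-\pi_a)(\hat\mu_a-\mu_a)\|_*^2\\
&+\|ge\tilde e\|_*^2+\|(Q_Lg)(Q_Le)\|_*^2+\Big(\sum_{l=1}^L\mathrm{Err}_l^{1/2}\Big)^2,
\end{aligned}
$$
*where*
$$\mathrm{Err}_l=\frac{R_lK_l}{N^2}+\mathbb I(R_l<J)\,\|Q_{l-1}e\|_2^2\left\{\frac{J_T\|Q_{l-1}g\|_2^2}{R_l+1}+\frac{\sqrt{JK_l}\,\log^3N}{N}\right\}.$$

No smoothness is assumed. With $L=0$, Hölder's inequality bounds all the nuisance terms by a multiple of $\sum_a(\mathrm{Rate}_\pi^2+\mathrm{Rate}_\omega^2/p^2)\mathrm{Rate}_{\mu_a}^2$. If $d_T=0$, Cauchy–Schwarz gives the same bound with $L_2$ errors. For a series second stage we therefore recover (1) without its last three terms. Removing those terms is the double robustness already known from Kennedy (2023).

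The further gain is in the selection–outcome product. It is replaced by a triple product and a product of fine-scale components only. Increasing $L$ removes further scales at the cost $\mathrm{Err}_l$, whose variance term involves the rank $R_l$ in place of $J$.

## 4 Minimax Rates under Smoothness

Fix $B\ge2$. For $\varsigma>0$, let $\mathcal H(\varsigma)$ contain the functions whose derivatives up to order $\lceil\varsigma\rceil-1$ are bounded by $B$, with those of highest order Hölder of exponent $\varsigma-\lceil\varsigma\rceil+1$ and constant $B$. Let $\mathcal H(0)$ contain all measurable functions bounded by $B$.

**Assumption 3 (Smoothness).** The randomization probabilities $\pi_a$ are known, and for some $\alpha,\gamma>0$ and $\beta\ge0$:

- (a) **Selection.** $\omega/p$ and $f_Z$ belong to $\mathcal H(\alpha)$.
- (b) **Heterogeneity.** For each $u$, $(\mu_1-\mu_0)(u,\cdot)$ and $f(u,\cdot)$ belong to $\mathcal H(\beta)$.
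- (c) **Target.** $\tau\in\mathcal H(\gamma)$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. The individual regressions $\mu_a$ need not be smooth. The oracle exponent is $\rho_0=2\gamma/(2\gamma+d_\tau)$. Define also
$$\frac2{\rho_1}=1+\frac{d_T}{2\gamma}+\frac{d_S}{2(\alpha+\beta)},\qquad \frac2{\rho_2}=1+\frac{d_\tau}{2\gamma}+\frac{d_S-2(\alpha-\beta)_+}{2(\alpha+\beta)},$$
and put $\rho=\min(\rho_0,\rho_1,\rho_2)$. For comparison, let
$$\frac2{\rho_{\rm pt}}=1+\frac{d_\tau}{2\gamma}+\frac{d_S}{2(\alpha+\beta)}.$$
When $d_\tau=d_S$, this is the low-smoothness squared-error exponent of Kennedy et al. (2024).

**Theorem 2 (Upper bounds).**

*(a) If $\beta\le\alpha$, the spectral gDR-Learner with the tuning and additional higher-order terms of Web Appendix B satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat\tau)\lesssim N^{-\rho_0}+N^{-\rho_1}+(N/\log^3N)^{-\rho_2}.$$

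*(b) If $\beta>\alpha$, there is a learner of the form (2) with $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat\tau)\lesssim N^{-\rho_0}+N^{-2(\alpha+\beta)/d_S}$.*

**Theorem 3 (Lower bounds).** *Suppose that $d_W\ge1$, and that either $d_T=0$ or $\gamma\ge\alpha+\beta$. Then*
$$\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat\tau)\gtrsim N^{-\rho}.$$
*If also $\rho_{\rm pt}\le\rho_0$, then for each interior point $v_0$ and all large $N$,*
$$\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E\{\hat\tau(v_0)-\tau(v_0)\}^2\gtrsim N^{-\rho_{\rm pt}}.$$
*Both bounds hold even if $X$ is known to be uniform.*

The condition $d_W\ge1$ excludes only the case $X_S\subseteq X_\tau$, in which the trial CATE already equals the pCATE. Combining the two theorems and rearranging $\rho_0\le\min(\rho_1,\rho_2)$ gives the following.

**Corollary 4 (Minimax rate and oracle threshold).** *Assume the conditions of Theorem 3. If $\beta\le\alpha$, the minimax excess risk is $N^{-\rho}$, up to constants when $\rho<\rho_2$ and up to a factor of order $\log^{3\rho}N$ otherwise. For all $\alpha>0$ and $\beta\ge0$, the oracle rate is attainable up to logarithmic factors if and only if*
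$$d_S\le(\alpha+\beta)\Big(2+\frac{d_\tau}\gamma\Big)+\min\Big\{\frac{(\alpha+\beta)d_U}{\gamma},\ 2(\alpha-\beta)_+\Big\}.$$
*No logarithmic factor is needed when the inequality is strict.*

To compare with (1), grant the outcome models the rate of a $\beta$-smooth regression on $Z$ alone. The product term then has exponent
$$\rho_{\rm DR}=\frac{2\alpha}{2\alpha+d_S}+\frac{2\beta}{2\beta+d_S}<\frac{2(\alpha+\beta)}{d_S}.$$
Now $\rho_1,\rho_2\ge\rho_{\rm pt}$, and $\rho_{\rm pt}$ is the harmonic mean of $\rho_0$ and $2(\alpha+\beta)/d_S$. Hence Theorem 2 improves polynomially on (1) whenever $\rho_{\rm DR}<\rho_0$. It also improves polynomially on $N^{-\rho_{\rm pt}}$ whenever $d_U\ge1$, $\alpha>\beta$ and $\rho_{\rm pt}<\rho_0$. Table 1 shows all three regimes in dimensions used in the simulations of Rodriguez et al. (2026).

*Table 1. Exponents for $d_\tau=5$, $d_S=10$, $d_T=0$ and $\gamma=5$. Larger values mean faster convergence.*

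| $(\alpha,\beta)$ | Product bound $\rho_{\rm DR}$ | Pointwise limit $\rho_{\rm pt}$ | Minimax excess risk $\rho$ |
|---|---|---|---|
| $(2,1)$ | 0.452 | 0.632 | 0.667 $(\rho_0)$ |
| $(2,0)$ | 0.286 | 0.500 | 0.571 $(\rho_1)$ |
| $(1.5,1)$ | 0.397 | 0.571 | 0.606 $(\rho_2)$ |

## 5 Discussion

The distinction between selection covariates and effect modifiers changes the attainable rate. A fluctuation in selection can bias many subgroups at once only if their treatment effects fluctuate together. When $\beta<\alpha$, this shared pattern is easier to detect than its alignment with selection, and the spectral step uses it to pool the correction across subgroups.

Unlike (1), our results assume a covariate density and a series second stage. Theorem 2 also uses smoothness of that density, and its tuning depends on $(\alpha,\beta,\gamma)$. We have not determined the exact rate for $\beta>\alpha$ outside the oracle regime. Our lower bound does not cover $d_T>0$ with $\gamma<\alpha+\beta$, although the upper bounds do. These cases, data-driven tuning and numerical performance remain to be studied.

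## Web Appendix A: Learner Error Bounds

The folds exhaust the sample with probability exponentially small in $n$, and $\mathcal E(\hat\tau)\le16$. We may therefore draw them from an infinite independent sequence. In a Poisson fold, the observations in disjoint sets are independent, and $\mathbb P_j\psi$ has mean $\mathbb E\psi$ and variance $\mathbb E\psi^2/n'$. Direct conditioning gives
$$\mathbb E[\xi_0\psi(X)]=\int g\psi,\quad \mathbb E[\xi_1\psi(Z)]=\int e\psi,\quad \mathbb E[\xi_i^2\mid X]\lesssim\frac1p,\quad |\xi_0|\lesssim\frac Sp.\tag{S1}$$
The kernel $\Pi_l(z,z')$ is $O(K_l)$ and vanishes unless $z$ and $z'$ share a level-$l$ cube. Thus $\Pi_l$ and $Q_l$ are uniformly bounded on $L_q$ for $1\le q\le\infty$. Bessel's inequality gives $|\int\phi F|\le\|F\|_*$.

### A.1 Second stage and bias

**Lemma 1 (Second-stage error).** *If $J\le N/\log^2N$, any learner (2) satisfies*
$$\mathbb E\,\mathcal E(\hat\tau)\lesssim\inf_y\|\tau-y^\top\phi\|_2^2+J/N+\mathbb E|\hat\theta-\theta|^2.$$

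*Proof.* The matrix $\Sigma=\mathbb E\phi\phi^\top$ has eigenvalues in $[c,1/c]$. With $y^*=\Sigma^{-1}\theta$, the function $\phi^\top y^*$ is the $L_2(P)$ projection of $\tau$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If a sum of independent positive semidefinite $J\times J$ matrices, each of norm at most $M$, has mean $\succeq cI$, then the sum is $\succeq(c/2)I$ except with probability $Je^{-c/(8M)}$. For $\hat\Sigma$ we have $M\lesssim J/n$, so this probability is $O(1/N)$. Outside that event,
$$|\hat\Sigma^{-1}\hat\theta-y^*|\lesssim|\hat\theta-\theta|+|(\hat\Sigma-\Sigma)y^*|.$$
Finally, $\mathbb E|(\hat\Sigma-\Sigma)y^*|^2\le\mathbb E[|\phi|^2(\phi^\top y^*)^2]/n'\lesssim J/n$, and truncation cannot increase the error. ∎

**Lemma 2 (Bias expansion).** *With $\delta_\pi=\sum_a(2a-1)(1-\pi_a/\hat\pi_a)(\mu_a-\hat\mu_a)$,*
$$\theta-\mathbb E[\phi\hat\varphi]=\int\phi\Big\{ge+\frac{ge\tilde e}{1-\tilde e}+f\delta_\pi\Big\}.$$

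*Proof.* We have $(\mu_1-\mu_0)-(\hat\mu_1-\hat\mu_0)=\delta+\delta_\pi$. By (S1), the left side is therefore $\int\phi(f\delta+f\delta_\pi-g)$. Moreover, $f\delta-g=g(\hat\omega/\omega-1)=ge/(1-\tilde e)$. ∎

### A.2 The correction at one level

The kernel $\kappa_l(x,z')$ vanishes unless $z$ and $z'$ share a cube of level $\max(l-1,0)$. For a unit vector $y$, put $\psi=y^\top\phi$. Then $|y^\top\kappa_l|$ is at most a multiple of $K_l$ times the sum of $|\psi(u,t)|$, $|\psi(u,t')|$ and the average of $|\psi(u,\cdot)|$ over that cube. Since $\|\psi\|_2=1$ and $\|\psi\|_\infty\lesssim\sqrt J$,
$$|\kappa_l|\lesssim\sqrt J K_l,\qquad \iint(y^\top\kappa_l)^2\lesssim K_l.\tag{S2}$$
Define $m_l(z')=\int\kappa_l(x,z')g(x)\,dx$, $\Gamma_l=\int m_lm_l^\top$ and $\theta_l=\mathbb E\hat\theta_l=\int m_le$.

**Lemma 3 (Means and covariances).** *We have $\mathrm{Cov}(\hat\theta_l)\preceq C(K_l/N^2)I$ for a constant $C$, and*
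$$\sum_{l=0}^L\theta_l=\int\phi\{ge-(Q_Lg)(Q_Le)\}.$$
*For $l\ge1$, also $\theta_l=\int m_l\,Q_{l-1}e$ and $\operatorname{tr}\Gamma_l\lesssim J_T\|Q_{l-1}g\|_2^2$.*

*Proof.* For $\psi\in L_2(dz)$,
$$\iint b_l(x,z')g(x)\psi(z')=\int\phi\{g\,\Pi_l\psi+\psi\,\Pi_lg-(\Pi_lg)(\Pi_l\psi)\}=\int\phi\{g\psi-(Q_lg)(Q_l\psi)\}.$$
Taking $\psi=e$ and telescoping gives the sum. Taking differences for general $\psi$ gives
$$m_l=Q_{l-1}\Big[\int\phi\,Q_{l-1}g\,du\Big]-Q_l\Big[\int\phi\,Q_lg\,du\Big].$$
Hence $Q_{l-1}m_l=m_l$, which gives the formula for $\theta_l$. By Bessel's inequality in $u$, any $F$ satisfies $|\int\phi F\,du|^2\lesssim J_T\int F^2du$. This bounds $\operatorname{tr}\Gamma_l=\int|m_l|^2$ as claimed.

For a unit vector $y$, let $\Xi=\xi_0(O)\xi_1(O')\,y^\top\kappa_l(X,Z')$. Conditioning on one fold gives
$$\mathrm{Var}(y^\top\hat\theta_l)=\frac{\mathbb E\,\Xi^2}{n'^2}+\frac{\mathbb E(\mathbb E[\Xi\mid O])^2+\mathbb E(\mathbb E[\Xi\mid O'])^2}{n'}.$$
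The first term is $O(K_l/N^2)$ by (S1) and (S2). Each conditional expectation integrates $y^\top\kappa_l$ against a bounded function over a set of measure $O(1/K_l)$. By Cauchy–Schwarz and (S2), the second term is $O(1/N)$, and $1/N\le K_l/N^2$. ∎

**Lemma 4 (Gram matrix error).** *Under the conditions of Theorem 1, for $1\le l\le L$,*
$$\mathbb E\|\hat\Gamma_l-\Gamma_l\|\lesssim\sqrt{JK_l}\,\log^3N/N.$$

*Proof.* For each cube $\mathcal C$ of level $l-1$, let $M_{\mathcal C}=\int_{\mathcal C}\hat m_{l,3}\hat m_{l,4}^\top$. These matrices are independent, and their means sum to $\Gamma_l$. Symmetrization does not increase the operator norm, so it suffices to bound their centred sum.

For independent centred $J\times J$ matrices $E_i$, Theorem I of Tropp (2016) gives
$$\mathbb E\Big\|\sum_iE_i\Big\|\lesssim\sigma\sqrt{\log(2J)}+\log(2J)\big(\mathbb E\max_i\|E_i\|^2\big)^{1/2},\tag{S3}$$
where $\sigma^2=\max(\|\sum_i\mathbb EE_iE_i^\top\|,\|\sum_i\mathbb EE_i^\top E_i\|)$.

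For a unit vector $y$, (S1) and Cauchy–Schwarz give
$$\mathbb E\{y^\top\hat m_{l,j}(z')\}^2\lesssim(K_l^{-1}+N^{-1})\int\{y^\top\kappa_l(x,z')\}^2dx.$$
By (S2), it follows that $\mathbb E\int(y^\top\hat m_{l,j})^2\lesssim K_l/N$ and $\mathbb E\int_{\mathcal C}|\hat m_{l,j}|^2\lesssim J/N$. The two folds are independent, so
$$\sum_{\mathcal C}\mathbb E|M_{\mathcal C}^\top y|^2\le\sum_{\mathcal C}\mathbb E\int_{\mathcal C}(y^\top\hat m_{l,3})^2\ \mathbb E\int_{\mathcal C}|\hat m_{l,4}|^2\lesssim\frac{JK_l}{N^2}.$$
The same holds for $M_{\mathcal C}y$, and centring reduces these second moments. Thus $\sigma^2\lesssim JK_l/N^2$.

Let $\nu$ be the largest number of trial participants from folds 3 and 4 in one cube. It is a maximum of at most $N^2$ Poisson variables with bounded means, so $\mathbb E\nu^4\lesssim\log^4N$. By (S1) and (S2), $|\hat m_{l,j}|\lesssim\sqrt JK_l\nu/N$, and hence $\|M_{\mathcal C}\|\lesssim JK_l\nu^2/N^2$. Substituting in (S3) and using $JK_l\le N^2$ proves the lemma. ∎

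### A.3 Proof of Theorem 1

Fix $l\ge1$ with $R_l<J$, and a unit vector $y$ in the range of $I-\hat P_l$. Order eigenvalues decreasingly. Weyl's inequality gives
$$y^\top\Gamma_ly\le\lambda_{R_l+1}(\hat\Gamma_l)+\|\hat\Gamma_l-\Gamma_l\|\le\frac{\operatorname{tr}\Gamma_l}{R_l+1}+2\|\hat\Gamma_l-\Gamma_l\|.$$
By Lemma 3 and Cauchy–Schwarz, $(y^\top\theta_l)^2\le\|Q_{l-1}e\|_2^2\,y^\top\Gamma_ly$. Taking the supremum over $y$ bounds $|(I-\hat P_l)\theta_l|^2$. This quantity is zero if $R_l=J$.

Since $\hat P_l$ is independent of $\hat\theta_l$, we also have $\mathbb E|\hat P_l(\hat\theta_l-\theta_l)|^2\lesssim R_lK_l/N^2$. Lemmas 3 and 4 therefore give $\mathbb E|\hat P_l\hat\theta_l-\theta_l|^2\lesssim\mathrm{Err}_l$.

By Lemmas 2 and 3,
$$
\begin{aligned}
\hat\theta-\theta={}&(\mathbb P_0-\mathbb E)[\phi\hat\varphi]+(\hat\theta_0-\theta_0)+\sum_{l=1}^L(\hat P_l\hat\theta_l-\theta_l)\\
&-\int\phi\Big\{(Q_Lg)(Q_Le)+\frac{ge\tilde e}{1-\tilde e}+f\delta_\pi\Big\}.
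\end{aligned}\tag{S4}
$$
The first two terms have mean square $O(J/N)$, and $1-\tilde e$ is bounded away from zero. Minkowski's and Bessel's inequalities, followed by Lemma 1, complete the proof. ∎

## Web Appendix B: Proof of Theorem 2

Write $\bar\alpha=\alpha/d_S$, $\bar\beta=\beta/d_S$ and $s=\bar\alpha+\bar\beta$. Take the polynomial degree to be at least $\max(\alpha,\beta,\gamma)$.

### B.1 Nuisance estimates

Let $q=f_Z\omega/p$. Let $\Pi^\circ$ be the piecewise polynomial projection on $K^\circ\asymp(N/\log N)^{1/(1+2\bar\alpha)}$ dyadic cubes, and put $\epsilon=(K^\circ)^{-\bar\alpha}$. On a separate fold of size $n'$, let $\hat f$ and $\hat q$ be the averages of $\Pi^\circ(Z,\cdot)$ and $S\Pi^\circ(Z,\cdot)/p$. Set
$$\hat\omega=p\hat q/\hat f,\qquad\hat\pi_a=\pi_a,\qquad\hat\mu_a=0.$$
The learner returns zero if $\hat f$ or $\hat q$ leaves $[c^2/2,2/c^2]$.

In a local polynomial basis of unit supremum norm, each coefficient is an average of variables whose magnitude and variance are $O(K^\circ/p)$. Bernstein's inequality, a union bound and Taylor's theorem give
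$$\|\hat f-f_Z\|_\infty+\|\hat q-q\|_\infty\lesssim\epsilon$$
with probability at least $1-1/N$. We condition on estimates in this event. Its complement adds $O(1/N)$ to the risk.

On each of the $K^\circ$ cubes, $\hat f$ differs from a Taylor polynomial of $f_Z$ by a polynomial of supremum norm $O(\epsilon)$. Since $\epsilon$ is the side length to the power $\alpha$, rescaling shows that $\hat f$ has bounded $\alpha$-Hölder norm on the cube. The same holds for $\hat q$.

Now $e=f_Z/\hat f-q/\hat q$, $\tilde e=1-q/\hat q$ and $g=f(\mu_1-\mu_0)\omega/\hat\omega$. Every level $l\ge0$ refines the $K^\circ$ cubes, so
$$\|e\|_\infty+\|\tilde e\|_\infty\lesssim\epsilon,\qquad\|Q_le\|_\infty+\|Q_l\tilde e\|_\infty\lesssim K_l^{-\bar\alpha},\qquad\|Q_lg\|_\infty\lesssim K_l^{-\min(\bar\alpha,\bar\beta)}.\tag{S5}$$

### B.2 Tuning the spectral correction

Assume $\beta\le\alpha$ here and in Section B.3, so that
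$$\frac2{\rho_1}=1+\frac{d_T}{2\gamma}+\frac1{2s},\qquad\frac2{\rho_2}=\frac{d_\tau}{2\gamma}+\frac{1+4\bar\beta}{2s}.\tag{S6}$$
Let $r=\max\{N^{-\rho_0},N^{-\rho_1},(N/\log^3N)^{-\rho_2}\}$ and choose $h\asymp r^{1/(2\gamma)}$. The approximation error in Lemma 1 and $J/N$ are then $O(r)$. In particular, $J\le N/\log^2N$.

Let $L\ge0$ be the smallest integer with $K_L^{-2s}\le r$. By (S5), $\|(Q_Lg)(Q_Le)\|_*^2\lesssim r$. If $L=0$, then $JK_0\le N^2$ and there are no spectral terms. Otherwise $K_L\asymp r^{-1/(2s)}>N$, which implies $2s<1$. In that case (S6) gives
$$\frac{J_TK_L}{N^2}\lesssim r,\qquad\frac{\sqrt{JK_L}\log^3N}{N}\lesssim K_L^{-2\bar\beta},\tag{S7}$$
so again $JK_L\le N^2$.

Put $\varrho_l=(L-l+1)^{-4}$ and $R_l=\min\{J,\lfloor\varrho_lrN^2/K_l\rfloor\}$. By (S5) and (S7),
$$\mathrm{Err}_l\lesssim\varrho_lr+\frac r{\varrho_l}\Big(\frac{K_l}{K_L}\Big)^{1-2s}+K_l^{1/2-2\bar\alpha}\frac{\sqrt J\log^3N}N.$$
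The square roots of the first two terms sum to $O(\sqrt r)$. If $\bar\alpha<1/4$, (S7) bounds the third term by a multiple of $r(K_l/K_L)^{1/2-2\bar\alpha}$. If $\bar\alpha\ge1/4$, it is at most a multiple of $r\log^3N/\sqrt J\lesssim r/L^2$, because $J$ grows polynomially and $L\lesssim\log N$. In both cases $\sum_l\mathrm{Err}_l^{1/2}\lesssim\sqrt r$.

Since $\delta_\pi=0$, the only term of (S4) left to control is
$$\int\phi\,\frac{ge\tilde e}{1-\tilde e}=\sum_{k=2}^M\vartheta_k+O(\epsilon^{M+1}),\qquad\vartheta_k=\int\phi\,ge\tilde e^{k-1}.$$
Fix $M$ so that $\epsilon^{M+1}\le N^{-1/2}$. Adding to (3) the estimators $\hat\vartheta_2,\dots,\hat\vartheta_M$ of Lemma 6 below gives mean squared error $O(r)$ for $\theta$. Lemma 1 then proves Theorem 2(a).

### B.3 Higher-order terms

We truncate a multiresolution expansion, following an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008).

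**Lemma 5 (Exponent inequalities).** *Let $\iota=1-\rho/\rho_0\ge0$. Then*
$$\frac\rho2\le2\bar\alpha(1+\iota),\qquad\frac\rho2<s(1+\iota)+\frac{\bar\alpha}{1+2\bar\alpha},\qquad\frac\rho2<2\bar\alpha+\bar\beta+\bar\alpha\iota.$$

*Proof.* By (S6) and $\rho\le\min(\rho_1,\rho_2)$,
$$\rho\le\frac{4s}{1+2s},\qquad1+\iota\ge\rho\Big(\frac{1+4\bar\beta}{2s}-1\Big).\tag{S8}$$
If $\bar\alpha\ge1/4$, the first claim follows from $\rho<1$. Otherwise it follows from (S8), since $s\le2\bar\alpha$ gives
$$\frac{1+4\bar\beta}{2s}-1=1+\frac{1-4\bar\alpha}{2s}\ge\frac1{4\bar\alpha}.$$
Averaging the first claim with $\rho/2<2s$ gives the third.

For the second, (S8) and $\iota\ge0$ give
$$\frac\rho2-s(1+\iota)\le\min\Big\{\rho(\bar\alpha-\bar\beta),\frac\rho2-s\Big\}\le\frac{\min\{4s(\bar\alpha-\bar\beta),\,s(1-2s)\}}{1+2s}.$$
As $s\ge\bar\alpha$, it suffices to show that the numerator is less than $\bar\alpha$. If $s(1-2s)\ge\bar\alpha$, then $0<2s^2\le\bar\beta\le s/2$. Hence $s\le1/4$ and $4s(\bar\alpha-\bar\beta)<\bar\alpha$. ∎

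**Lemma 6 (Higher-order corrections).** *For each fixed $k\ge2$, there is an estimator $\hat\vartheta_k$, using $k+1$ Poisson folds, with $\mathbb E|\hat\vartheta_k-\vartheta_k|^2\lesssim r$.*

*Proof.* *Expansion.* Put $F_0=g$, $F_1=e$, $F_2=\dots=F_k=\tilde e$ and $D_l=\Pi_l-\Pi_{l-1}$. Given $i\in\{0,\dots,k\}$ and nonnegative integers $\mathbf l=(l_j)_{j\ne i}$, let $l_i$ be the smallest integer with $l_i>l_j$ for $j<i$ and $l_i\ge l_j$ for $j>i$. Write $|\mathbf l|_1=\sum_{j\ne i}l_j$. Then
$$\prod_{j=0}^kF_j=\sum_{i=0}^k\sum_{\mathbf l}(Q_{l_i-1}F_i)\prod_{j\ne i}D_{l_j}F_j.\tag{S9}$$
By (S5), factor $j$ of a term has supremum norm $O(K_{l_j}^{-\bar\beta})$ if $j=0$ and $O(K_{l_j}^{-\bar\alpha})$ otherwise, provided $l_j\ge1$. At level zero the corresponding bounds are $O(1)$ and $O(\epsilon)$.

To verify (S9), expand $\prod_j\Pi_mF_j$ and group terms by the first index with maximal level. Each grouped term is $O(2^{-\alpha\max_{j\ne i}l_j})$ uniformly in $m$. These bounds are summable, so we may let $m\to\infty$ in $L_2$.

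Retain a term if $\mathbf l$ has at most one nonzero entry and $|\mathbf l|_1\le H$, or if $|\mathbf l|_1\le H-\sqrt H$. Here $H\ge0$ is an integer with $2^{d_SH}\asymp rN/J$. Since $r\ge N^{-\rho}$, we have $2^{d_SH}\asymp Nr^{1/\rho_0}\gtrsim N^\iota$.

*Bias.* Suppose that a discarded $\mathbf l$ has one nonzero entry $l>H$. Two factors then have level at least $l$. If neither is $F_0$, the term is $O(K_l^{-2\bar\alpha})$. If one is $F_0$, there is a further factor of size $O(\epsilon)$, and the term is $O(\epsilon K_l^{-s})$.

Suppose instead that $\mathbf l$ has at least two nonzero entries. At least three factors then have positive level, and $\sum_{j\ge1}l_j\ge|\mathbf l|_1$ because $l_i\ge l_0$. The term is therefore $O(N^{-2\bar\alpha-\bar\beta}2^{-\alpha|\mathbf l|_1})$.

Summing, and using $H\lesssim\log N$, the discarded terms have total supremum norm at most a multiple of
$$N^{-2\bar\alpha(1+\iota)}+\epsilon N^{-s(1+\iota)}+N^{-2\bar\alpha-\bar\beta-\bar\alpha\iota+o(1)}.$$
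This is $O(N^{-\rho/2})$ by Lemma 5. By Bessel's inequality, their contribution to $\vartheta_k$ has norm $O(\sqrt r)$.

*Variance.* Fix a coordinate $\phi_{U,j_1}\phi_{T,j_2}$ of $\phi$, and replace $F_0$ by the bounded function $\int\phi_{U,j_1}g\,du$ of $z$. Using a separate fold for each $j$, estimate $\int F_j\psi$ by
$$\hat F_0(\psi)=\mathbb P[\xi_0\phi_{U,j_1}\psi],\qquad\hat F_1(\psi)=\mathbb P[\xi_1\psi],\qquad\hat F_j(\psi)=\int\psi-\mathbb P\Big[\frac{S\psi}{p\hat q}\Big]\quad(j\ge2).$$
Each is unbiased with variance $O(\|\psi\|_2^2/N)$. Hence $\hat D_j(z)=\hat F_j\{D_{l_j}(z,\cdot)\}$ has mean $D_{l_j}F_j(z)$ and second moment $O(2^{d_Sl_j})$, uniformly in $z$. By independence and self-adjointness, the statistic
$$\hat F_i\Big(Q_{l_i-1}\Big[\phi_{T,j_2}\prod_{j\ne i}\hat D_j\Big]\Big)$$
is unbiased for this coordinate of the integral of $\phi$ against term $(i,\mathbf l)$.

Replace first $\hat F_i$ and then each $\hat D_j$ by its mean. Each replacement changes the statistic by $\hat F_j(\psi)-\int F_j\psi$ for some index $j$ and some $\psi$ independent of fold $j$. The projections are $L_2$ contractions, the means are bounded and $\|\phi_{T,j_2}\|_2=1$. Thus $\mathbb E\|\psi\|_2^2\lesssim2^{d_S|\mathbf l|_1}$, and the statistic has variance $O(2^{d_S|\mathbf l|_1}/N)$.

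Define $\hat\vartheta_k$ by summing these statistics over the retained terms. Over all $J$ coordinates,
$$\big(\mathbb E|\hat\vartheta_k-\mathbb E\hat\vartheta_k|^2\big)^{1/2}\lesssim\sqrt{\frac{J2^{d_SH}}N}\Big\{1+(1+H)^k2^{-d_S\sqrt H/2}\Big\}\lesssim\sqrt r.\qquad∎$$

### B.4 Proof of Theorem 2(b)

We use undersmoothing on separate folds, as in Newey and Robins (2018). Let
$$\Upsilon=\phi_U(U)\frac{(A-\pi_1)Y}{\pi_1\pi_0},\qquad F(Z)=\mathbb E[\phi_U(U)(\mu_1-\mu_0)(X)\mid Z],\qquad G=\frac p\omega.$$
Assumption 3(b) gives $f_Z\in\mathcal H(\beta)$ by integration. Applying Bessel's inequality in $u$ to $Q_0\{f(\mu_1-\mu_0)/f_Z\}$ then gives $\sup|Q_0F|\lesssim N^{-\bar\beta}$. Also $\sup|F|\lesssim1$ and $\|Q_0G\|_\infty\lesssim N^{-\bar\alpha}$.

Both pairs $(\Psi,\Xi)=(F,S\Upsilon/p)$ and $(G,1)$ satisfy $\mathbb E[\Xi-S\Psi/p\mid Z]=0$. For each pair, start from $\hat\Psi_0=0$ and iterate on fresh Poisson folds:
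$$\hat\Psi_k=\hat\Psi_{k-1}+\mathbb P\Big[\Big\{\Xi-\frac Sp\hat\Psi_{k-1}(Z)\Big\}\frac{\Pi_0(Z,\cdot)}{\hat q(Z)}\Big].$$
Every iterate lies in the range of $\Pi_0$, so
$$\Psi-\mathbb E\hat\Psi_k=Q_0\Psi+\Pi_0\big[\tilde e\,(\Psi-\mathbb E\hat\Psi_{k-1})\big].$$
Since $\|\tilde e\|_\infty\lesssim\epsilon$, a fixed number of steps gives independent estimates $\hat F$ and $\hat G$ with uniform biases $O(N^{-\bar\beta})$ and $O(N^{-\bar\alpha})$.

On one further Poisson fold, set
$$\hat\theta=\mathbb P\Big[\Big\{\hat F+\frac Sp\hat G\,(\Upsilon-\hat F)\Big\}\otimes\phi_T\Big].$$
Its bias is $\int q\,(\mathbb E\hat G-G)(F-\mathbb E\hat F)\otimes\phi_T$, which has norm $O(N^{-s})$ by Bessel's inequality.

The contributions of the level-zero cubes to $\hat\theta$ are independent. For a cube $\mathcal C$ and fold $j$, the variable $\nu_{\mathcal C,j}=K_0\mathbb P_j[(1+S/p)\mathbb I(Z\in\mathcal C)]$ has bounded second moment. By induction over the recursions, the contribution of $\mathcal C$ has norm at most a multiple of $\sqrt JK_0^{-1}\prod_j(1+\nu_{\mathcal C,j})$, with each fold appearing once. The total variance is therefore $O(J/K_0)=O(J/N)$. Lemma 1 with $h\asymp N^{-1/(2\gamma+d_\tau)}$ completes the proof. ∎

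## Web Appendix C: Proof of Theorem 3

We mix over nuisance perturbations as in Robins et al. (2009) and Kennedy et al. (2024), and arrange the mixtures on a hypercube as in Bonvini et al. (2023).

Write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let the functions $\chi_j(v)$ have disjoint supports, and put $\chi_\sigma=\sum_j\sigma_j\chi_j$ for sign vectors $\sigma$. Suppose that each $\sigma$ indexes a mixture of sampling laws from $\mathcal P$, all with pCATE $\eta\chi_\sigma$. If mixtures differing in one sign satisfy $\mathsf H^2\le1$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives minimax integrated risk at least a multiple of $\eta^2\sum_j\|\chi_j\|_2^2$. With a single sign, the same testing bound gives pointwise risk at least a multiple of $\eta^2\chi_1(v_0)^2$.

We may use a Poisson$(2n)$ sample. Estimators can be truncated to $[-2,2]$, and such a sample contains at least $n$ observations except with exponentially small probability.

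Throughout, $f=1$, $\mu_0=0$ and $Y\in\{-1,1\}$. Potential outcomes are independent of $(S,A)$ given $X$, and $c_0>0$ is a small constant. An *$h$-bump* is a translate and rescaling of a fixed smooth function with values in $[0,1]$. It equals 1 at the centre of a cube of side $h$ and is supported in the concentric cube of side $h/2$.

### C.1 The oracle regime

Take $\omega=p$ and $\mu_1=c_0h^\gamma\chi_\sigma$, with $h$-bumps on a grid in $v$ and $h\asymp N^{-1/(2\gamma+d_\tau)}$. Assumption 3(b) holds because $d_T=0$ or $\gamma\ge\beta$. Neighbouring laws have $\mathsf H^2\lesssim c_0^2Nh^{2\gamma+d_\tau}\lesssim c_0^2$. This gives the lower bound $N^{-\rho_0}$.

### C.2 Construction for the other regimes

Let $\bar\rho\in\{\rho_1,\rho_2,\rho_{\rm pt}\}$ satisfy $\bar\rho\le\rho_0$. Choose dyadic $h\asymp N^{-\bar\rho/(2\gamma)}$ and $\ell\asymp N^{-\bar\rho/\{2(\alpha+\beta)\}}$. If $d_T>0$, the condition $\gamma\ge\alpha+\beta$ allows us to take $\ell\le h/4$. Put $\eta_1=c_0\ell^\alpha$ and $\eta_2=c_0\ell^\beta$.

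We have $\rho_{\rm pt}\le\bar\rho\le\rho_0$, and $\rho_{\rm pt}$ is the harmonic mean of $\rho_0$ and $2s$. Hence $2s\le\bar\rho$, so $N\ell^{d_S}\lesssim1$.

Split the range of $w_1$ into $2^{d_T}$ equal slabs, indexed by $\mathbf b\in\{0,1\}^{d_T}$. Tile slab $\mathbf b$ of the range of $Z$ by cubes of side $\ell$, shifting the grid in $t$ by $\mathbf b\ell/2$ and cutting cubes at the boundary.

Fix a smooth function $\psi(t,w)=\psi_1(t)\psi_2(w)$ supported in the unit cube, with $|\psi|\le1$. Take $\psi_1$ positive in the interior, and $\psi_2\not\equiv0$ odd under $w_1\mapsto1-w_1$. Let $\psi_{\mathcal C}$ be the copy of $\psi$ on cell $\mathcal C$. For independent uniform signs $\lambda_{\mathcal C}$, define
$$\zeta=\sum_{\mathcal C}\lambda_{\mathcal C}\psi_{\mathcal C},\qquad\Lambda(t)=\int\frac{\zeta^2}{1-\eta_1^2\zeta^2}\,dw.$$
The function $\Lambda$ does not depend on the signs, and its derivatives of order $j$ are $O(\ell^{-j})$. For each $t$, there is a slab in which every coordinate of $t$ lies in the middle half of its grid interval. Thus $\Lambda\gtrsim1$, uniformly in $c_0$.

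The $\chi_j$ will be $h$-bumps in $v$ or in $t$. Set
$$\omega=p(1+\eta_1\zeta),\qquad\mu_1=-\frac{\eta_2\chi_\sigma\zeta}{\Lambda(1+\eta_1\zeta)}.$$
Oddness gives $\int\zeta/(1+\eta_1\zeta)\,dw=-\eta_1\Lambda$. Therefore, for every choice of $\lambda$,
$$\tau=\eta_1\eta_2\chi_\sigma,\qquad(\eta_1\eta_2)^2\asymp c_0^4N^{-\bar\rho}.$$
The derivatives of order $j$ of $\omega/p-1$, $\mu_1(u,\cdot)$ and $\tau$ are $O(c_0\ell^{\alpha-j})$, $O(c_0\ell^{\beta-j})$ and $O(c_0^2h^{\gamma-j})$, respectively. All these laws thus lie in $\mathcal P$ when $c_0$ is small.

### C.3 Hellinger distance between the mixtures

**Lemma 7 (One cell).** *Let $\chi=\chi_\sigma$ and $\chi'=\chi_{\sigma'}$. The two mixture laws of the observations with $Z\in\mathcal C$ satisfy*
$$\mathsf H_{\mathcal C}^2\lesssim N^2\eta_2^2\Big\{\int_{\mathcal C}(\chi-\chi')^2\Big\}\Big\{\eta_1^2\ell^{d_S}+\eta_2^2\int_{\mathcal C}(\chi+\chi')^2\Big\},$$
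*where the integrals are over all $(u,z)$ with $z\in\mathcal C$.*

*Proof.* Let $P_0$ be the law with $\omega=p$ and $\mu_1=0$. An observation in the cell has likelihood ratio $1+\lambda_{\mathcal C}G$ with respect to $P_0$, where
$$G=\psi_{\mathcal C}(Z)\Big\{\eta_1\frac{S-p}{1-p}-\eta_2SAY\frac{\chi(V)}{\Lambda(T)}\Big\}.$$
The probability of the cell is the same under all these laws. The mixture likelihood ratio is therefore
$$\mathcal L=\tfrac12\prod_i\{1+G(O_i)\}+\tfrac12\prod_i\{1-G(O_i)\},$$
with products over the observations in the cell. Define $G'$ and $\mathcal L'$ in the same way from $\chi'$.

Put $\varpi=1+S+p$. For small $c_0$ we have $1\pm G\ge1/\varpi$, so
$$\mathsf H_{\mathcal C}^2\le\mathbb E_0\Big[(\mathcal L-\mathcal L')^2\prod_i\varpi(O_i)\Big].$$
Oddness of $\psi_{\mathcal C}$ and symmetry of $Y$ give $P_0[\varpi G]=P_0[\varpi G']=0$. The Poisson identity $\mathbb E_0\prod_iF(O_i)=\exp\{2nP_0[(F-1)\mathbb I(Z\in\mathcal C)]\}$ then yields
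$$\mathbb E_0\Big[\mathcal L\mathcal L'\prod_i\varpi(O_i)\Big]=e^{4N\operatorname{vol}(\mathcal C)}\cosh\big(2nP_0[\varpi GG']\big),$$
and likewise for $\mathcal L^2$ and $\mathcal L'^2$.

Let $x=2nP_0[\varpi G^2]$ and $y=2nP_0[\varpi GG']$. Symmetry of $Y$ and $\chi^2=\chi'^2$ show that $x=2nP_0[\varpi G'^2]$. Also $|y|\le x\lesssim N\ell^{d_S}\lesssim1$. Hence
$$\mathsf H_{\mathcal C}^2\lesssim\cosh x-\cosh y\lesssim(x-y)(x+y)\lesssim n^2P_0[(G-G')^2]\,P_0[(G+G')^2].$$
Substituting the definition of $G$ proves the claim. ∎

### C.4 Completion of the proof

The cells are independent under each mixture, so $\mathsf H^2\le\sum_{\mathcal C}\mathsf H_{\mathcal C}^2$. We apply Lemma 7 to neighbouring sign vectors in three ways.

1. *The case $\bar\rho=\rho_2$.* Use $h$-bumps on a grid in $v$. Then
$$\mathsf H^2\lesssim N^2\eta_2^2(\eta_1^2+\eta_2^2)\ell^{d_S}h^{d_\tau}\asymp c_0^4.$$

2. *The case $\bar\rho=\rho_1$.* Use $h$-bumps on a grid in $t$, or the single function $\chi_1=1$ if $d_T=0$. Each cell meets at most one support. Thus $\chi+\chi'$ vanishes on every cell on which $\chi-\chi'$ is not identically zero, and
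$$\mathsf H^2\lesssim N^2\eta_1^2\eta_2^2\ell^{d_S}h^{d_T}\asymp c_0^4.$$

3. *The case $\bar\rho=\rho_{\rm pt}$.* Use one $h$-bump centred at $v_0$. Then $\chi+\chi'=0$, and
$$\mathsf H^2\lesssim N^2\eta_1^2\eta_2^2\ell^{d_S}h^{d_\tau}\asymp c_0^4.$$

Choose $c_0$ so that these bounds are at most 1. In the first two cases $\sum_j\|\chi_j\|_2^2\asymp1$, so the minimax excess risk is at least a multiple of $N^{-\bar\rho}$. Together with Section C.1, this gives the lower bound $N^{-\rho}$. The third case gives the pointwise bound. ∎
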